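\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\Ms}{\mathcal M_\star}
\newcommand{\NN}{\mathsf N}

\title{Sharp Sample Sizes for Dual Screening of\\ High-dimensional Outcomes and High-dimensional Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual screening shrinks both members of a pair of high-dimensional data sets while keeping every associated variable. For a single $p_0\times q_0$ block in a $p\times q$ cross-correlation matrix, the guarantees of Park, Ye and Chen for Graph Independence Dual Screening (GIDS) require a sample size of order at least $\max(p/p_0,q/q_0)$. We determine the minimax sample size, including its constant, for Gaussian data with arbitrary dependence inside each data set. When the minimal correlation $\rho$ tends to zero, the threshold for exact recovery is
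\[
\frac{2}{\rho^2}\max\Big\{\big(\sqrt{\log p}+\sqrt{\log p_0}\big)^2,\ \big(\sqrt{\log q}+\sqrt{\log q_0}\big)^2,\ \log\frac{pq}{p_0q_0}\Big\}.
\]
For fixed $\rho$, it is given by the capacity and the sphere-packing exponent of a Gaussian channel. A companion formula holds for sure screening whenever one of the two screened sets is within a subpolynomial factor of its true size. A voting algorithm attains these thresholds in $O(npq)$ time, without knowing $\rho$, $p_0$ or $q_0$, and allows several incomplete blocks. We also find the exact screening threshold of GIDS itself, which has the optimal order but in general a larger constant, and give finite-sample guarantees for both methods without Gaussianity.
\end{abstract}

\section{Introduction}

Studies that measure two high-dimensional modalities on the same subjects have far more variable pairs than subjects. The methylation and expression data analyzed in \cite{PYC}, for example, contain about $4\times10^{10}$ pairs and 312 subjects. Variables within one modality can also be nearly collinear, so spurious correlations arrive in blocks that resemble true associations. It is therefore important to know how many subjects are needed to screen both modalities when nothing is assumed about the dependence inside either one.

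To fix notation, let $\mathbf X=[X_1\cdots X_p]\in\mathbb R^{n\times p}$ and $\mathbf Y=[Y_1\cdots Y_q]\in\mathbb R^{n\times q}$, with population and sample cross-correlations $\rho_{ij}$ and $R_{ij}$. The associations are confined to a set $I_X$ of $p_0$ predictors and a set $I_Y$ of $q_0$ responses, and have strength at least $\rho$. \emph{Sure screening} asks for supersets of $I_X$ and $I_Y$ of prescribed sizes. \emph{Exact recovery} asks for the two sets themselves.

Screening by marginal correlations goes back to Fan and Lv \cite{FL}, and extensions to multiple responses such as \cite{LZZ} reduce the predictors only. Park, Ye and Chen \cite{PYC}, building on \cite{gCCA} and on greedy peeling \cite{Ch}, introduced GIDS to reduce both sides. Their Theorems 5.1 and 5.2 give sure screening and exact recovery of a single biclique, with stated failure probability
\begin{equation}\label{eq:old}
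O\big(e^{-c_1p_0n+c_2p}+e^{-c_1q_0n+c_2q}\big).
\end{equation}
They assume sub-Gaussian concentration of each $R_{ij}$ and a conditional moment bound along the random path of the algorithm. The bound \eqref{eq:old} is informative for $n\gtrsim\max(p/p_0,q/q_0)$. Its proof also contains a union bound that needs $n\gtrsim\rho^{-2}\log(pq)$.

A logarithmic sample size is already available from other methods. Entrywise thresholding \cite{RLZ,CL,HR} ignores the block structure, and for Gaussian data and small $\rho$ the usual union bound shows that it succeeds above
\begin{equation}\label{eq:entry}
2\rho^{-2}\big(\sqrt{\log pq}+\sqrt{\log p_0q_0}\big)^2 .
\end{equation}
Sharp thresholds that use the block structure are known for a submatrix observed in independent noise \cite{BIS,HWX}, but sample correlations are not independent. Laha and Mukherjee \cite{LM} study support recovery in sparse canonical correlation analysis up to constants, for within-modality covariances with bounded spectra. That condition excludes blocks with all correlations at least $\rho$ and $\rho^2p_0q_0\to\infty$. The search method of Dewaskar et al.\ \cite{De} accounts for within-modality correlation. We know of no earlier sharp threshold for dual screening under unrestricted dependence.

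Our main result, Theorem~\ref{thm:main}, provides one. It identifies a sample size below which every procedure fails with probability tending to one, and above which a simple voting algorithm succeeds. The threshold can be less than half of \eqref{eq:entry}. Theorem~\ref{thm:gids} gives the exact screening threshold of GIDS and shows that no fixed cutoff makes it optimal in general. Theorem~\ref{thm:finite} replaces \eqref{eq:old} by bounds that need only a logarithmic sample size. It drops the assumption on the path of the algorithm and allows several quasi-bicliques and coarse granularity.

Several ingredients are borrowed. The algorithm starts with a dyadic form of the Benjamini--Yekutieli rule \cite{BY}. Upgrading an approximate solution by voting is standard for independent noise \cite{HWX}, and our vote is valid under dependence for the same reason as R\"uger's order-statistic test \cite{Ru}. The boundary $\sqrt{\log p}+\sqrt{\log p_0}$ is known for sparse vectors \cite{GJWY,GS}. The exponent $\psi_\rho$ below is Shannon's \cite{Sh}, and support recovery has been treated as channel decoding before, for example in \cite{JKR}.

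Section~\ref{sec:methods} describes the graph structure and the two algorithms. Section~\ref{sec:compare} compares their sample sizes in an example. Section~\ref{sec:theory} states the assumptions and theorems, and Section~\ref{sec:disc} is a discussion. All proofs are in the Supplementary Materials.

\section{Methods}\label{sec:methods}

Two tasks are involved in dual screening. The first is to locate the bulk of the associated block among all $pq$ pairs, which calls for a high cutoff. The second is to keep its weakest row and column, which calls for a lower one. GIDS uses a single cutoff for both. The voting algorithm performs them in turn.

\subsection{Bipartite Graph Structure and Screening Sizes}

We refer to predictors as rows and to responses as columns. Rows in $I_X$ and columns in $I_Y$ are \emph{signal} nodes, and all other nodes are \emph{null}. A pair is null if it lies outside $I_X\times I_Y$. The true submodel is $\Ms=\{(i,j):|\rho_{ij}|\ge\rho\}$, where $0<\rho<1$.

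A screening procedure of size $(p_1,q_1)$, with $p_0\le p_1\le p$ and $q_0\le q_1\le q$, returns at most $p_1$ rows and at most $q_1$ columns. It \emph{fails} if it omits a signal node. Throughout,
\[
L=\log(pq),\quad m=p_0q_0,\quad a=p_1-p_0+1,\quad b=q_1-q_0+1,\quad
\Lambda=\frac{pq}{\min(p_1q_0,\;p_0q_1)} .
\]

\subsection{Greedy Algorithm of GIDS}

We recall the algorithm of \cite{PYC}. For a cutoff $\varepsilon$, put $w_{ij}=|R_{ij}|\mathbf 1\{|R_{ij}|>\varepsilon\}$. Row and column sums of $w$ are taken over the active nodes. Each step excludes either the $k_1$ rows or the $k_2$ columns with the smallest sums, whichever batch has the smaller mean entry. Once one side is down to its target size, only the other side is reduced. Ties may be broken by any rule, possibly randomized, that depends on the data only through $w$.

Phase~1 runs this process from the full graph with target $(p_1,q_1)$. Phase~2 continues with $k_1=k_2=1$ and target $(1,1)$. Its first extracted subgraph is the visited pair of active sets that maximizes
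\[
\operatorname{den}_\lambda(S,T)=(|S||T|)^{-\lambda}\sum_{i\in S,\,j\in T}w_{ij}.
\]

\subsection{Voting Algorithm for Dual Screening}

Let $\pi$ be a continuous, strictly decreasing function with $\PP(|R_{ij}|\ge r)\le\pi(r)$ for every null pair. It is specified in Section~\ref{sec:ass}. Let $K\ge1$ be a slack parameter, and write $D(\alpha)=\{(i,j):\pi(|R_{ij}|)\le\alpha\}$.

\begin{enumerate}
\item \emph{Find the voters.} For integers $0\le k\le\log_2(pq)$, put $\alpha_k=2^k/(K^2pq)$. Let $\widehat k$ be the largest $k$ with $|D(\alpha_k)|\ge2^k$, and set $D=D(\alpha_{\widehat k})$. If there is no such $k$, return empty sets.
\item \emph{Vote.} For each row $i$, every pair $(i',j)\in D$ casts the vote $|R_{ij}|$. The score $S_i$ is the $\lceil|D|/K\rceil$th largest of these $|D|$ votes. Columns are scored symmetrically.
\item \emph{Screening version.} Return the $p_1$ rows and the $q_1$ columns with the largest scores.

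\emph{Selection version.} Return the rows with score at least $\pi^{-1}(1/(K^2p))$ and the columns with score at least $\pi^{-1}(1/(K^2q))$.
\end{enumerate}

Step~1 needs only a histogram, and Step~2 uses $D$ only through its row and column degrees. Four passes through the correlations therefore suffice, with $O(npq)$ time and $O(p+q)$ memory beyond the data.

\section{Comparison of Sample Sizes}\label{sec:compare}

Take $p=q$ and $p_0=q_0=\lfloor p^\beta\rfloor$ with $0<\beta<1$, and let $\rho\to0$. The bound \eqref{eq:old} needs $n\gtrsim p^{1-\beta}$. Table~\ref{tab} evaluates \eqref{eq:entry} and the formulas of Section~\ref{sec:theory}.

\begin{table}[h]
\centering
\caption{Sample sizes in units of $2\rho^{-2}\log p$. Screening is to size $p_1=q_1=2p_0$. The first row is a sufficient condition, and the other rows are exact thresholds.}\label{tab}
\medskip
\begin{tabular}{lllc}\hline
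Goal&Method&Sample size&$\beta=1/9$\\\hline
Exact recovery&Entrywise thresholding&$2(1+\sqrt\beta)^2$&$32/9$\\
&Voting (minimax)&$\max\{2(1-\beta),(1+\sqrt\beta)^2\}$&$16/9$\\\hline
Sure screening&GIDS, best cutoff&$(\sqrt{2(1-\beta)}+\sqrt\beta)^2$&$25/9$\\
&Voting (minimax)&$\max\{2(1-\beta),(\sqrt{1-\beta}+\sqrt\beta)^2\}$&$16/9$\\\hline
\end{tabular}
\end{table}

The cost of exact recovery is not monotone in the block size. For $\beta<1/9$, the obstacle is a spurious block formed by collinear null variables. For $\beta>1/9$, it is the weakest member of the true block. Blocks of side $p^{1/9}$ are the easiest to recover.

\section{Theoretical Properties of Dual Screening}\label{sec:theory}

\subsection{Assumptions}\label{sec:ass}

The first assumption describes the graph.

\begin{assumption}[Graph structure]\label{A}
We have $\rho_{ij}=0$ for all null pairs. For some $\gamma\in(0,1]$, the set $\Ms$ has at least $\gamma q_0$ elements in each signal row and at least $\gamma p_0$ elements in each signal column.
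\end{assumption}

The single biclique in the theorems of \cite{PYC} is the case $\gamma=1$. A union of $C$ equally sized quasi-bicliques, in which each node misses at most a fraction $\delta_1$ of its edges, has $\gamma=(1-\delta_1)/C$. Signs are unrestricted and blocks may overlap.

We use one of two distributional assumptions. The first is Assumption~1 of \cite{PYC}, which concerns one pair at a time. Their Assumption~2 is never needed.

\begin{assumption}[Concentration]\label{B}
For some $s>0$ and all $i,j$ and $r>0$, we have $\PP(|R_{ij}-\rho_{ij}|\ge r)\le\pi(r):=2\exp\{-nr^2/(2s^2)\}$.
\end{assumption}

\begin{assumption}[Gaussian data]\label{C}
The $n\ge3$ rows of $[\mathbf X\ \mathbf Y]$ are i.i.d.\ centered Gaussian vectors. Their covariance matrix is unknown, has a positive diagonal, and may be singular. Here $R_{ij}=X_i^\top Y_j/(\|X_i\|\|Y_j\|)$, and we take $\pi(r)=(1-r^2)^{(n-1)/2}$.
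\end{assumption}

Pearson correlations with unknown means reduce to this case, with $n-1$ in place of $n$, by an orthogonal transformation. The sharp results use the following regime, in which all parameters may vary.

\begin{assumption}[Asymptotic regime]\label{D}
We have $L\to\infty$, $\limsup\rho<1$, $\log(1/\gamma)=o(L)$, $p_1\le p/L$ and $q_1\le q/L$.
\end{assumption}

The \emph{risk} of a procedure is the supremum of its failure probability over all distributions satisfying Assumptions~\ref{A} and~\ref{C}.

\subsection{Theoretical Results}

Put $\theta=\rho/\sqrt{1-\rho^2}$ and $\phi(r)=-\frac12\log(1-r^2)$. For $0\le r\le\rho$, define
\begin{equation}\label{eq:psi}
\psi_\rho(r)=\min_{v>0}\Big\{\frac12\Big(\theta-\frac{rv}{\sqrt{1-r^2}}\Big)^2+\frac{v^2-1}2-\log v\Big\}.
\end{equation}
The exponent $\phi(r)$ governs the chance that a null correlation reaches $r$. The exponent $\psi_\rho(r)$ governs the chance that a true correlation falls to $r$, given a response vector of typical length. For the Gaussian channel with signal-to-noise ratio $\theta^2$, the capacity is $\phi(\rho)$ and the sphere-packing exponent at rate $\phi(r)$ is $\psi_\rho(r)$. For $A,B\ge0$, let
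\[
N_\rho(A,B)=\inf_{0<r<\rho}\max\Big\{\frac A{\phi(r)},\frac B{\psi_\rho(r)}\Big\}.
\]
Then $N_\rho(A,0)=A/\phi(\rho)$, and $N_\rho(A,B)\sim2\rho^{-2}(\sqrt A+\sqrt B)^2$ as $\rho\to0$. Our main result is that the critical sample size is
\begin{equation}\label{eq:nstar}
n_\star=\max\Big\{N_\rho\Big(\log\frac pa,\log p_0\Big),\ N_\rho\Big(\log\frac qb,\log q_0\Big),\ \frac{\log\Lambda}{\phi(\rho)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{A}, \ref{C} and~\ref{D} hold, and fix $\eta\in(0,1)$. Let $K$ satisfy $\log K=o(L)$, $K/L\to\infty$ and $K\gamma^2\to\infty$.
\begin{enumerate}
\item[(i)] If $n\le(1-\eta)n_\star$, the risk of every screening procedure of size $(p_1,q_1)$ tends to one. This holds already for a single biclique with $\rho$, $p_0$ and $q_0$ known.
\item[(ii)] If $n\ge(1+\eta)n_\star$ and $\log\min(p_1/p_0,q_1/q_0)=o(L)$, the risk of the screening version of the voting algorithm tends to zero.
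\item[(iii)] Let $n_{\rm ex}$ be the value of $n_\star$ at $(p_1,q_1)=(p_0,q_0)$. If $n\ge(1+\eta)n_{\rm ex}$, the selection version returns exactly $(I_X,I_Y)$ with probability tending to one, uniformly over the model. If $n\le(1-\eta)n_{\rm ex}$, the worst-case probability of exact recovery tends to zero for every procedure.
\end{enumerate}
\end{theorem}

The choice $K=e^{\sqrt L}$ works whenever $\gamma\ge e^{-\sqrt L/3}$. The algorithm then involves no unknown quantity.

The next theorem is the sharp form of the sure screening property of GIDS.

\begin{theorem}\label{thm:gids}
Suppose Assumptions~\ref{A}, \ref{C} and~\ref{D} hold, with $p_1\ge2p_0$, $q_1\ge2q_0$ and $k_1=k_2=1$. Fix $\eta\in(0,1)$ and put
\[
n_G=N_\rho\big(\log\Lambda,\ \log\max(p_0,q_0)\big).
\]
If $n\ge(1+\eta)n_G$, the risk of Phase~1 of GIDS tends to zero for some deterministic sequence of cutoffs $\varepsilon$. If $n\le(1-\eta)n_G$, its limit inferior is positive for every such sequence.
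\end{theorem}

Both $n_\star$ and $n_G$ are of order $L/\rho^2$, so GIDS is rate optimal. In $n_G$ the costs of finding the block and of keeping its weakest member are compounded, whereas \eqref{eq:nstar} has them in separate terms of a maximum.

We turn to finite-sample guarantees. The first one strengthens Theorems~5.1 and~5.2 of \cite{PYC} for the same algorithm.

\begin{theorem}\label{thm:finite}
Suppose Assumptions~\ref{A} and~\ref{B} hold and $0<\varepsilon<\rho$. Let $a'=a-k_1+1$ and $b'=b-k_2+1$ be positive.
\begin{enumerate}
\item[(i)] Phase~1 of GIDS fails with probability at most
\[
2(p_0+q_0)\,\pi(\rho-\varepsilon)+\frac{4pq\,\pi(\varepsilon)}{\gamma\min(a'q_0,\,b'p_0)} .
\]
\item[(ii)] If $a'\ge p_0$, $b'\ge q_0$ and $0<\lambda\le\gamma^2\varepsilon^2/8$, the first subgraph extracted in Phase~2 has node sets $(I_X,I_Y)$, except with probability at most
\[
2(p_0+q_0)\,\pi(\rho-\varepsilon)+\frac{128}{\lambda^2\gamma^2\varepsilon}\Big(\frac{pq}m+p+q\Big)\pi(\varepsilon).
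\]
\end{enumerate}
\end{theorem}

For the cutoff $\varepsilon=\rho/2$ used in the proofs of \cite{PYC}, the bound in (i) is at most $16\gamma^{-1}pq\,e^{-n\rho^2/(8s^2)}$. The factors $e^{c_2p}$ and $e^{c_2q}$ of \eqref{eq:old} are gone.

Finally, the guarantee for voting keeps its three-term form without Gaussianity.

\begin{theorem}\label{thm:votefinite}
Suppose Assumptions~\ref{A} and~\ref{B} hold, $K\ge8/\gamma^2$, and $\rho\sqrt{n/(2s^2)}$ is at least each of
\[
\sqrt{\log\tfrac{2K^2p}a}+\sqrt{\log(4Kp_0)},\qquad
\sqrt{\log\tfrac{2K^2q}b}+\sqrt{\log(4Kq_0)},\qquad
\sqrt{\log\tfrac{8K^2pq}{\gamma m}}+\sqrt{\log\tfrac{8K}{\gamma^2}} .
\]
Then the screening version fails with probability at most $\{5+2\log_2(pq)+8/\gamma\}/K$. If the condition holds with $a=b=1$, the same bound applies to exact recovery by the selection version.
\end{theorem}

\section{Discussion}\label{sec:disc}

We have located the minimax threshold for exact recovery of the associated variables, and for sure screening when one screened set is close to its true size. Both are attained at the cost of computing the correlations a few times. In this model there is thus no gap between statistical and computational limits, even in the constant.

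Some questions remain. When both screened sets exceed their true sizes by polynomial factors, Theorems~\ref{thm:main}(i) and~\ref{thm:gids} determine the minimax order but not, in general, the constant. The lower bound for GIDS concerns deterministic cutoffs, and Theorem~\ref{thm:finite}(ii) certifies smaller values of $\lambda$ than those used in the numerical work of \cite{PYC}. Our thresholds are worst-case over the dependence within each modality, and weaker dependence may allow smaller samples. They are also first-order statements, and we have not studied the choice of $K$ at moderate dimensions.

\section{Supplementary Materials}

Let $\delta(r)=\max_{(i,j)\in\Ms}\PP(|R_{ij}|\le r)$. Let $\mathcal A_X(r)$ be the event that every signal row $i$ has at least $\gamma q_0/2$ signal columns $j$ with $|R_{ij}|>r$, and define $\mathcal A_Y(r)$ symmetrically. A row that violates $\mathcal A_X(r)$ has $|R_{ij}|\le r$ on more than half of its pairs in $\Ms$. Under Assumption~\ref{B}, Markov's inequality therefore gives, for $r<\rho$,
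\begin{equation}\label{eq:AB}
\delta(r)\le\pi(\rho-r),\qquad
\PP(\mathcal A_X(r)^c)\le2p_0\pi(\rho-r),\qquad
\PP(\mathcal A_Y(r)^c)\le2q_0\pi(\rho-r).
\end{equation}

\subsection{Error of the Voting Algorithm and Proof of Theorem~\ref{thm:votefinite}}

The voters and the votes come from the same data. The following lemma handles this by reducing each wrong decision to an event about the nonrandom sets $I_X$ and $I_Y$.

\begin{lemma}\label{lem:vote}
Suppose Assumption~\ref{A} holds and $K\ge8/\gamma^2$. Define $r_X,r_Y,r_0$ by
\[
\pi(r_X)=\frac a{K^2p},\qquad\pi(r_Y)=\frac b{K^2q},\qquad\pi(r_0)=\alpha_\star:=\frac{\gamma m}{4K^2pq}.
\]
The screening version fails with probability at most
\begin{equation}\label{eq:vote}
\frac{2+2\log_2(pq)+8/\gamma}K+\frac{4\delta(r_0)}{\gamma^2}+\PP(\mathcal A_X(r_X)^c)+\PP(\mathcal A_Y(r_Y)^c).
\end{equation}
With $a=b=1$, this also bounds the probability that the selection version does not return $(I_X,I_Y)$.
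\end{lemma}

\begin{proof}
Let $\mathcal E_1$ be the event that $D(\alpha_k)$ contains at most $2^k/(2K)$ null pairs for every $k$. The expected number is at most $2^k/K^2$, so $\PP(\mathcal E_1^c)\le2\{1+\log_2(pq)\}/K$. Let $\mathcal E_2$ be the event that $|\Ms\setminus D(\alpha_\star)|\le\gamma^2m/4$. Then $\PP(\mathcal E_2^c)\le4\delta(r_0)/\gamma^2$. We work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal A_X(r_X)\cap\mathcal A_Y(r_Y)$.

First, we describe $D$. Since $|\Ms|\ge\gamma m$, we have $|D(\alpha_\star)|\ge\gamma m/2>0$. Let $k$ be the largest integer with $2^k\le|D(\alpha_\star)|$. Then $2^k\ge\gamma m/4$, so $\alpha_k\ge\alpha_\star$ and $|D(\alpha_k)|\ge2^k$. Hence $\widehat k$ exists, $\widehat k\ge k$, and $D\supseteq D(\alpha_\star)$. By $\mathcal E_1$, at most $|D|/(2K)$ pairs of $D$ are null. In particular,
\[
\gamma m/2\le|D|\le2m .
\]

Next, let $i$ be a signal row. At least $\gamma q_0/2$ signal columns have $|R_{ij}|>r_X$. These columns contain at least $\gamma^2m/2$ pairs of $\Ms$. By $\mathcal E_2$, they contain at least $\gamma^2m/4\ge|D|/K$ pairs of $D$. Thus $S_i>r_X$.

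Now let $i$ be a null row with $S_i\ge r_X$. The columns with $|R_{ij}|\ge r_X$ contain at least $|D|/K$ pairs of $D$. At least $|D|/(2K)\ge\gamma m/(4K)$ of these pairs lie in $I_X\times I_Y$, and one column contains at most $p_0$ of them. Therefore
\begin{equation}\label{eq:bad}
\#\{j\in I_Y:|R_{ij}|\ge r_X\}\ge\gamma q_0/(4K).
\end{equation}
This event does not involve $D$. By Markov's inequality, its unconditional probability is at most $4K\pi(r_X)/\gamma=4a/(\gamma Kp)$. The probability that $a$ or more null rows satisfy \eqref{eq:bad} is then at most $4/(\gamma K)$.

Outside that event, at most $p_1-p_0$ null rows have $S_i\ge r_X$. So the $p_1$ largest scores include all signal rows, and for $a=1$ we have $\{i:S_i\ge r_X\}=I_X$. The same argument applies to columns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:votefinite}]
The three conditions imply $r_X,r_Y,r_0<\rho$ and
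\[
\pi(\rho-r_X)\le\frac1{2Kp_0},\qquad\pi(\rho-r_Y)\le\frac1{2Kq_0},\qquad\pi(\rho-r_0)\le\frac{\gamma^2}{4K}.
\]
By \eqref{eq:AB}, each of the last three terms in \eqref{eq:vote} is at most $1/K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}

Let $W_0$ be the sum of $w_{ij}$ over all null pairs, let $\mu$ be the largest $\EE w_{ij}$ over null pairs, and put $\nu=\gamma\varepsilon/2$. If $n\varepsilon^2<s^2$, then $\pi(\varepsilon)>1$ and both bounds are trivial. Otherwise,
\[
\mu\le\varepsilon\pi(\varepsilon)+\int_\varepsilon^\infty\pi(r)\,dr\le2\varepsilon\pi(\varepsilon).
\]
We work on $\mathcal A_X(\varepsilon)\cap\mathcal A_Y(\varepsilon)$. On this event, each signal row has weight at least $\nu q_0$ on $I_Y$, and each signal column has weight at least $\nu p_0$ on $I_X$.

\begin{proof}[Proof of (i)]
Consider the first step of Phase~1 that excludes a signal node, and suppose it excludes rows. At least $p_1+1$ rows are active, so at least $p_1+1-k_1-(p_0-1)=a'$ null rows survive the step. Each has a sum at least that of the excluded signal row, which is at least $\nu q_0$. Hence $W_0\ge\nu a'q_0$. If the step excludes columns, then likewise $W_0\ge\nu b'p_0$. By Markov's inequality, Phase~1 fails with probability at most
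\begin{equation}\label{eq:peel}
\PP(\mathcal A_X(\varepsilon)^c)+\PP(\mathcal A_Y(\varepsilon)^c)+\frac{2pq\mu}{\gamma\varepsilon\min(a'q_0,b'p_0)}.
\end{equation}
This bound uses only Assumption~\ref{A}. The claim follows from \eqref{eq:AB} and the bound on $\mu$.
\end{proof}

\begin{proof}[Proof of (ii)]
Put $\xi=\lambda\nu/4$, and note that $\lambda\le\nu^2/2$ and $\xi\le\nu/4\le1/8$. Except with probability $\mu\xi^{-2}(pq/m+p+q)$, we have $W_0\le\xi^2m$, every null row has weight at most $\xi q_0$ on $I_Y$, and every null column has weight at most $\xi p_0$ on $I_X$. It suffices to show that these events imply exact recovery. Since $\xi^2<\nu$, the proof of (i) shows that Phase~1 keeps all signal nodes.

First, we show that Phase~2 visits $(I_X,I_Y)$. Let $(S,T)$ be the last visited pair containing all signal nodes, with $|S|=(1+x)p_0$ and $|T|=(1+y)q_0$. If it is the final pair, then $x=y=0$. Otherwise a signal node is excluded next, say a row; the column case is symmetric. The mean of this row is at least $\nu/(1+y)$. If $y>0$, then $|T|>1$, so this mean is at most every column mean. Some active null column has mean at most $\xi^2/y$. Thus $y/(1+y)\le\xi^2/\nu\le\xi/4$, and in all cases $y\le\xi$.

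An active null row would now have sum at most $\xi q_0+yq_0<\nu q_0$ and would be excluded first. So $x=0$. An active null column would then have mean at most $\xi<\nu/(1+y)$, so $y=0$.

It remains to compare densities. Let $W\in[\nu m,m]$ be the weight of $I_X\times I_Y$. An earlier pair has sizes $(1+x)p_0$ and $(1+y)q_0$, with $z=x+y+xy>0$. Its extra weight is at most $\{\xi(x+y)+\min(xy,\xi^2)\}m\le2\xi zm$, and also at most $\xi^2m$. It is therefore at most
\[
2\xi m\min(z,1)<\lambda\nu m\log(1+z)\le W\{(1+z)^\lambda-1\},
\]
so the earlier pair has smaller $\lambda$-density.

A later pair has area $um$ with $u<1$, and it has lost a fraction at least $(1-u)/2$ of the rows or of the columns. Its weight divided by $W$ is at most $\min\{u/\nu,\,1-\nu(1-u)/2\}$. If $u<\nu^2$, then $u/\nu<\sqrt u\le u^\lambda$. If $u\ge\nu^2$, then
\[
u^\lambda\ge1-\lambda\log(1/u)>1-\lambda(1-u)/\sqrt u\ge1-\nu(1-u)/2 .
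\]
In both cases the later pair has smaller $\lambda$-density.
\end{proof}

\subsection{Tail Bounds for Gaussian Sample Correlations}

Fix $0\le r\le\rho$. Put $\kappa=r/\sqrt{1-r^2}$, let $v$ be the minimizer in \eqref{eq:psi}, and put $t=\theta-\kappa v$. The objective is strictly convex, and its derivative at $1$ is nonpositive. Together with the first-order condition, this gives
\begin{equation}\label{eq:foc}
v\ge1,\qquad0\le t\le\theta,\qquad v^2-1=t\kappa v=t(\theta-t)\le\theta^2 .
\end{equation}
Moreover, $t>0$ for $r<\rho$, and the derivative of $\psi_\rho$ with respect to $\kappa$ is $-tv$. Hence $\psi_\rho$ decreases strictly from $\theta^2/2$ to $0$. By \eqref{eq:foc}, $\psi_\rho(r)=(\rho-r)^2/2+O(\rho^4)$ uniformly in $r$ as $\rho\to0$.

The next estimates are of the type in \cite{Sh}. We prove them because we need them also when $\rho\to0$.

\begin{lemma}\label{lem:tail}
Let $X,Y\in\mathbb R^n$ be a centered bivariate Gaussian sample in which $Y$ has unit variance. Write $R=R(X,Y)=X^\top Y/(\|X\|\|Y\|)$ and $h=\|Y\|/\sqrt n$.
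\begin{enumerate}
\item[(a)] If the correlation is zero, then $R$ is independent of $Y$, $\EE R^2=1/n$, and
\[
\PP(|R|\ge r)\le(1-r^2)^{(n-1)/2},\qquad\EE[|R|;|R|>r]\le n^{-1/2}(1-r^2)^{(n-1)/2}.
\]
\item[(b)] If the correlation is at least $\rho$ and $0\le r\le\rho$, then
\[
\PP(R\le r\mid Y)\le\exp\{-n\psi_\rho(r)+n\theta^2(1-h)_+\}.
\]
\item[(c)] Let $0\le r\le\rho$, $\limsup\rho<1$ and $n\rho^2\to\infty$. For correlation zero, $\PP(R>r)\ge\exp\{-n\phi(r)-o(n\rho^2)\}$. For correlation $\rho$, uniformly on $|h-1|\le n^{-1/4}$,
\[
\PP(R\le r\mid Y)\ge\exp\{-n\psi_\rho(r)-o(n\rho^2)\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $Y$, the variable $R$ is a coordinate of a uniform unit vector. It has second moment $1/n$ and density $c_n(1-x^2)^{(n-3)/2}$, where $c_n\asymp\sqrt n$. With $z=1-r^2$, the substitution $1-x^2=zy$ gives
\[
\PP(|R|\ge r)=z^{(n-1)/2}\,c_n\int_0^1y^{(n-3)/2}(1-zy)^{-1/2}\,dy\le z^{(n-1)/2},
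\]
because $c_n$ times the integral increases in $z$ and equals one at $z=1$. Direct integration gives $\EE[|R|;|R|>r]=z^{(n-1)/2}\EE|R|$, and $\EE|R|\le n^{-1/2}$.

(b) Correlation one is trivial. Otherwise, up to scale, $X$ equals $\theta'Y$ plus independent standard Gaussian noise, with $\theta'\ge\theta$. Split the noise along $Y$ and its orthogonal complement. Then $R\le r$ if and only if
\begin{equation}\label{eq:rep}
\theta'h\sqrt n+Z\le\kappa\chi,
\end{equation}
where $Z\sim N(0,1)$ and $\chi^2\sim\chi^2_{n-1}$ are independent of each other and of $Y$. It suffices to take $\theta'=\theta$. Apply the Chernoff bound with parameter $t\sqrt n$, and use $\sqrt n\chi\le(\chi^2/v+nv)/2$ and \eqref{eq:foc}. This gives
\[
\PP(R\le r\mid Y)\le\exp\Big\{n\Big(\frac{t^2}2-t\theta h+\frac{v^2-1}2\Big)\Big\}\,\EE e^{(1-v^{-2})\chi^2/2}.
\]
The expectation equals $v^{n-1}\le v^n$. Since $t\theta=t^2+v^2-1$, the bound is at most $\exp\{-n\psi_\rho(r)+nt\theta(1-h)\}$.

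(c) For correlation zero, integrate the density over $[r,r+n^{-1/2}]$ and use $n\phi(r+n^{-1/2})=n\phi(r)+O(1+\sqrt n\rho)$. For correlation $\rho$, the event \eqref{eq:rep} holds if $Z\le-(t+\theta|h-1|)\sqrt n$ and $\chi^2\ge nv^2$. The first of these events has probability $\exp\{-nt^2/2-o(n\rho^2)\}$. By scaling the chi-square density, the second has probability
\[
\EE\big[v^{n-1}e^{-(v^2-1)\chi^2/2};\ \chi^2\ge n\big]\ge v^{n-1}e^{-(v^2-1)(n+\sqrt n)/2}\,\PP(n\le\chi^2\le n+\sqrt n).
\]
The last probability is bounded away from zero, and $v^2-1=O(\rho^2)$. Multiplying the two bounds proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first set up conventions that also serve for Theorem~\ref{thm:gids}. It suffices to prove each claim along a further subsequence of any given subsequence. So we assume that $\rho$ converges, that $n\rho^2/L\to\tau\in[0,\infty]$, and that the limit $[x]=\lim(\log x)/L$ exists for each size parameter $x$ below.

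The functions $\phi(u\rho)/\rho^2$ and $\psi_\rho(u\rho)/\rho^2$ converge uniformly on $0\le u\le1$ to continuous limits $f(u)$ and $g(u)$. The function $f$ increases strictly from $f(0)=0$, and $g$ decreases strictly to $g(1)=0$. If $\rho\to0$, they are $u^2/2$ and $(1-u)^2/2$. Put
\[
\NN(A,B)=\inf_{0<u<1}\max\{A/f(u),\,B/g(u)\}.
\]
Then $\rho^2N_\rho(\log x,\log y)/L\to\NN([x],[y])$. For the upper limit, fix $u$. For the lower limit, take a limit point $u\in[0,1]$ of near-minimizers, and note that $\NN(A,B)\le c$ whenever $cf(u)\ge A$ and $cg(u)\ge B$. We use two consequences of the definition:
\begin{align}
\tau>\NN(A,B)&\ \Longrightarrow\ \tau f(u)>A\text{ and }\tau g(u)>B\text{ for some }u\in(0,1),\label{eq:above}\\
\tau<\NN(A,B),\ A,B>0&\ \Longrightarrow\ \tau f(u)<A\text{ and }\tau g(u)<B\text{ for some }u\in(0,1).\label{eq:below}
\end{align}
For \eqref{eq:below}, take the point where $A/f(u)=B/g(u)$. Finally, $\Lambda p_0q_0\ge\max(p,q)$, so $[\Lambda]+[p_0]+[q_0]\ge1/2$. Hence $\rho^2n_\star/L$ and $\rho^2n_G/L$ have positive finite limits.

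\begin{lemma}\label{lem:A}
Suppose Assumptions~\ref{A}, \ref{C} and~\ref{D} hold, $\tau>0$, and $u\in(0,1)$ is fixed. Then $\delta(u\rho)/\gamma^2\to0$. If $\tau g(u)>[p_0]$, then $\PP(\mathcal A_X(u\rho)^c)\to0$, and likewise for columns. The convergence is uniform over the model.
\end{lemma}

\begin{proof}
Scale the responses to unit variance and fix a small $\zeta>0$. Call column $j$ \emph{short} if $\|Y_j\|<(1-\zeta)\sqrt n$. By the chi-square Chernoff bound, this has probability at most $e^{-n\zeta^2}$. For $(i,j)\in\Ms$, apply Lemma~\ref{lem:tail}(b), changing the sign of $X_i$ if necessary. The probability that $j$ is not short and $|R_{ij}|\le u\rho$ is at most
\[
e_n=\exp\{-n\psi_\rho(u\rho)+n\theta^2\zeta\}.
\]
Thus $\delta(u\rho)\le e^{-n\zeta^2}+e_n$.

Suppose that fewer than $\gamma q_0/4$ signal columns are short. Suppose also that, in each signal row, fewer than a quarter of the pairs in $\Ms$ have $j$ not short and $|R_{ij}|\le u\rho$. Then $\mathcal A_X(u\rho)$ holds. Markov's inequality gives
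\[
\PP(\mathcal A_X(u\rho)^c)\le4\gamma^{-1}e^{-n\zeta^2}+4p_0e_n .
\]
Since $n\gtrsim L$, $\log(1/\gamma)=o(L)$ and $\theta^2=O(\rho^2)$, the claims follow for a sufficiently small fixed $\zeta$.
\end{proof}

\begin{proof}[Proof of (ii) and of the first claim in (iii)]
Here $\tau$ exceeds $\NN([p/a],[p_0])$, $\NN([q/b],[q_0])$ and $[\Lambda]/f(1)$, and $[\Lambda]=[pq/m]$. We bound the terms of \eqref{eq:vote}. The first tends to zero by the choice of $K$.

By \eqref{eq:above}, there is $u\in(0,1)$ with $\tau f(u)>[p/a]$ and $\tau g(u)>[p_0]$. Since $\pi(u\rho)=e^{-(n-1)\phi(u\rho)}$ and $\log K=o(L)$, eventually $r_X\le u\rho$. Then $\mathcal A_X(u\rho)\subseteq\mathcal A_X(r_X)$, and Lemma~\ref{lem:A} gives $\PP(\mathcal A_X(r_X)^c)\to0$. Columns are treated in the same way. Lastly, choose $u\in(0,1)$ with $\tau f(u)>[pq/m]$. Eventually $r_0\le u\rho$, so $\delta(r_0)/\gamma^2\to0$.
\end{proof}

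\begin{proof}[Proof of (i) and of the second claim in (iii)]
An estimator of $(I_X,I_Y)$ becomes a screening procedure of size $(p_0,q_0)$ if oversized outputs are replaced by empty sets. So it suffices to prove (i). Observations can be discarded, so we may take $n=\lfloor(1-\eta)n_\star\rfloor$. Then $0<\tau<\lim\rho^2n_\star/L$. We distinguish two cases.

\medskip\noindent\emph{Case 1: $\tau f(1)<[\Lambda]$.}
By symmetry, assume $\Lambda=pq/(p_1q_0)$. Form $M_1=\lfloor p/p_0\rfloor$ groups of $p_0$ rows and $M_2=\lfloor q/q_0\rfloor$ groups of $q_0$ columns. All predictors in group $c$ equal $F_c$, and all responses in group $d$ equal $G_d$, where these are standard Gaussian vectors in $\mathbb R^n$. Leftover variables are independent noise. Under $\PP_0$, all these vectors are independent. Under $\PP_{cd}$, the pair $(F_c,G_d)$ has correlation $\rho$ and nothing else changes. Each $\PP_{cd}$ is a single biclique in our model.

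Let $\mathcal L_{cd}=d\PP_{cd}/d\PP_0$. One observation $(x,y)$ of $(F_c,G_d)$ contributes $\phi(\rho)+(y^2-z^2)/2$ to $\log\mathcal L_{cd}$, where $z=(y-\rho x)/\sqrt{1-\rho^2}$. Under $\PP_{cd}$, the sum has mean $n\phi(\rho)$ and variance $n\rho^2=O(L)$. Take $H=e^{c_0L}$ with $\tau f(1)<c_0<[\Lambda]$. Then $\PP_{cd}(\mathcal L_{cd}>H)\to0$ by Chebyshev's inequality.

Put $V_c=M_2^{-1}\sum_d\mathcal L_{cd}\mathbf 1\{\mathcal L_{cd}\le H\}$. Under $\PP_0$ and given $F_c$, the ratios $\mathcal L_{cd}$ are independent with mean one. Hence $\EE_0V_c^2\le1+H/M_2$. Let $\widehat C$ be the set of row groups that the procedure keeps entirely, so that $|\widehat C|\le p_1/p_0$. By the Cauchy--Schwarz inequality, the success probability averaged over $(c,d)$ is at most
\[
o(1)+\frac1{M_1}\EE_0\sum_{c\in\widehat C}V_c
\le o(1)+\Big\{\frac{p_1}{p_0M_1}\Big(1+\frac H{M_2}\Big)\Big\}^{1/2}
\le o(1)+\Big(\frac{2p_1}p+\frac{4H}\Lambda\Big)^{1/2}\to0 .
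\]

\medskip\noindent\emph{Case 2: $\tau f(1)\ge[\Lambda]$.}
By symmetry, assume $\tau<\NN([p/a],[p_0])$. Since $a\ge p_1/p_0$, we have $p/a\le p_0\Lambda$. If $[p_0]$ were zero, this would give $\NN([p/a],[p_0])\le[\Lambda]/f(1)\le\tau$. So $[p_0]>0$.

Let the first $q_0$ responses equal one standard Gaussian vector $G$, and let the others be independent noise. Draw $I_X$ uniformly among the sets of size $p_0$, and put
\[
X_i=e^{\omega_i}\big(\theta G\,\mathbf 1\{i\in I_X\}+Z_i\big).
\]
Here the $Z_i$ are independent standard Gaussian vectors, and the $\omega_i$ are independent and uniform on $[-T,T]$. Given $I_X$ and $\omega$, this is a single biclique with correlation $\rho$.

Shifting the uniform law on $[-T,T]$ by $x$ changes it by at most $\min\{1,|x|/(2T)\}$ in total variation. Therefore, as $T\to\infty$ with everything else fixed, replacing each $\log\|X_i\|$ by $\omega_i$ changes the joint law of $I_X$ and the data by a vanishing amount. After this replacement, the lengths are independent of $I_X$, $\mathbf Y$ and the directions $X_i/\|X_i\|$. It thus suffices to bound the Bayes success probability of rules based on $G$ and the directions.

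Write $R_i=R(X_i,G)$. Given $G$ and $I_X$, the directions are independent. A null direction is uniform. Relative to the uniform law, a signal direction has density proportional to
\[
\ell(R_i)=\int_0^\infty y^{n-1}\exp\{-y^2/2+y\theta\|G\|R_i\}\,dy ,
\]
which increases in $R_i$. The posterior probability that $I_X=I$ is proportional to $\prod_{i\in I}\ell(R_i)$. Hence the set of $p_1$ rows most likely to contain $I_X$ consists of those with the largest $R_i$.

If $[p/a]>0$, take $u$ from \eqref{eq:below} with $A=[p/a]$ and $B=[p_0]$. If $[p/a]=0$, take $u=0$. In that case $\tau g(0)<[p_0]$, a null $R_i$ is positive with probability $1/2$, and $p/a\ge L$. Put $r=u\rho$. In both cases Lemma~\ref{lem:tail}(c) shows that, for $G$ in a set of probability tending to one,
\[
\frac{p-p_0}a\,\PP(R_i>r\mid G,\,i\notin I_X)\to\infty,\qquad
p_0\,\PP(R_i\le r\mid G,\,i\in I_X)\to\infty .
\]
The corresponding counts are conditionally binomial. So with probability tending to one, at least $a$ null rows have $R_i>r$ and some signal row has $R_i\le r$. To contain $I_X$, the Bayes rule would then need $p_0+a=p_1+1$ rows. It therefore fails.
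\end{proof}

Singular covariances are not essential to this lower bound. One can add a little independent noise to every duplicated variable and increase the latent correlation by a factor $1+o(1)$ to compensate. The added noise cannot help a procedure, and $\tau$, $f$ and $g$ are unchanged.

\subsection{Proof of Theorem~\ref{thm:gids}}

Put $B=\max([p_0],[q_0])$.

\begin{proof}[Proof of sufficiency]
By \eqref{eq:above}, choose $u\in(0,1)$ with $\tau f(u)>[\Lambda]$ and $\tau g(u)>B$, and set $\varepsilon=u\rho$. The first two terms in \eqref{eq:peel} tend to zero by Lemma~\ref{lem:A}. Eventually $n\varepsilon^2\ge1$, so Lemma~\ref{lem:tail}(a) gives $\mu\le\varepsilon\pi(\varepsilon)$. Since $a\ge p_1/2$ and $b\ge q_1/2$, the last term is at most $4\Lambda\pi(\varepsilon)/\gamma\to0$. Thus the infimum of the risk over $\varepsilon$ tends to zero.
\end{proof}

\begin{proof}[Proof of necessity]
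Here $\tau<\NN([\Lambda],B)$. If $\tau<\NN([\Lambda],0)$ or $\tau<\NN(0,B)$, then Theorem~\ref{thm:main}(i) applies. Otherwise $\tau$, $[\Lambda]$ and $B$ are all positive. By \eqref{eq:below}, there is $u\in(0,1)$ with $\tau f(u)<[\Lambda]$ and $\tau g(u)<B$. Put $r=u\rho$. Along a subsequence, one of the following three cases holds.

\medskip\noindent\emph{Case 1: $\varepsilon\ge r$.}
By symmetry, assume $B=[p_0]$. Let $G,G_1,F_1$ and the $Z_i$ be independent standard Gaussian vectors. Set the signal responses equal to $G$, the signal predictors to $\theta G+Z_i$, the null responses to $G_1$, and the null predictors to $F_1$. Since $g(0)>g(u)$, Lemma~\ref{lem:tail}(b) and (c) show that, for $G$ of typical length and a signal row $i$,
\[
\PP(|R(X_i,G)|\le r\mid G)\ge e^{-(\tau g(u)+o(1))L}-e^{-(\tau g(0)-o(1))L}\gg1/p_0 .
\]
With probability tending to one, such a row exists; take the first. Its correlation with $G_1$ has the null law, as do $R(F_1,G)$ and $R(F_1,G_1)$. As $nr^2\to\infty$, all three are at most $r$ in absolute value with probability tending to one. Then this signal row and all null rows of $w$ are zero.

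Now permute the row labels uniformly at random. Given the unpermuted data and the permuted matrix $w$, the label of this signal row is uniform among the zero rows. GIDS sees only $w$, so it keeps that row with probability at most $p_1/(p-p_0)\to0$.

\medskip
For the other two cases, call a rectangle of null rows and null columns a \emph{decoy} if it has the following properties. It has more than $p_1$ rows. Each of its row sums, taken inside the rectangle, exceeds the full sum of every signal row. The same holds for its columns.

A decoy forces failure. Indeed, Phase~1 must exclude one of its nodes. When this first happens the rectangle is intact, so all signal nodes on that side have already been excluded.

By symmetry, assume $\Lambda=pq/(p_1q_0)$. Let all signal predictors equal $F$ and all signal responses equal $G$, with correlation $\rho$. Then $|R(F,G)|\le2\rho$ with probability tending to one, since $n\rho^2\to\infty$. Divide the null predictors as evenly as possible among vectors $F_1,\dots,F_{M_1}$, and the null responses among $G_1,\dots,G_{M_2}$. These vectors are standard Gaussian and independent of each other and of $(F,G)$.

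\medskip\noindent\emph{Case 2: $\varepsilon<r$ and $\sqrt n\,\varepsilon\to\infty$.}
Let $\alpha$ be the null probability that $|R|>\varepsilon$. By Lemma~\ref{lem:tail}, $\alpha\to0$ and $\alpha\ge e^{-(\tau f(u)+o(1))L}$. Put $k=\lceil3\rho/\varepsilon\rceil=o(\sqrt L)$ and
\[
\overline M_1=\lfloor(p-p_0)/(kp_1)\rfloor,\qquad\overline M_2=\lfloor(q-q_0)/(kq_0)\rfloor .
\]
Both tend to infinity, and $\overline M_1\overline M_2\alpha\sim\Lambda\alpha/k^2\to\infty$. Choose an integer $M$ with $M\alpha\to0$ so slowly that $M\alpha\min(\overline M_1,\overline M_2,M)\to\infty$. For $M_l=\min(\overline M_l,M)$, we then have
\[
(M_1+M_2)\alpha\to0,\qquad M_1M_2\alpha\to\infty .
\]
By the first limit, with probability tending to one all weights between a signal node and a null node vanish. Signal rows then have sums at most $2\rho q_0$, and signal columns at most $2\rho p_0$.

The events $\{|R(F_c,G_d)|>\varepsilon\}$ are pairwise independent by Lemma~\ref{lem:tail}(a). By the second limit and Chebyshev's inequality, one of them occurs with probability tending to one. It yields a rectangle with at least $kp_1$ rows, at least $kq_0$ columns, and all weights above $\varepsilon$. Since $k\varepsilon\ge3\rho$, this is a decoy.

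\medskip\noindent\emph{Case 3: $\sqrt n\,\varepsilon\le C$ for a constant $C$.}
Take $M_1=M_2=1$. The event $\sqrt n|R(F_1,G_1)|>C+4$ has a positive limiting probability, because $\sqrt nR(F_1,G_1)$ is asymptotically standard normal. It is independent of each of $R(F,G_1)$, $R(F_1,G)$ and $R(F,G)$ separately. Given this event, Chebyshev's inequality shows that with probability at least $1/2-o(1)$ the first two are at most $2/\sqrt n$ and the third is at most $2\rho$ in absolute value.

Since $q_0\le q/L$ and $\sqrt n\rho=O(\sqrt L)$, each signal row then has sum at most $2\rho q_0+2q/\sqrt n=(2+o(1))q/\sqrt n$. Each null row has sum at least $(4-o(1))q/\sqrt n$ on the null columns. The same comparison holds for columns, so the null nodes form a decoy with probability bounded away from zero.

In all three cases the risk stays bounded away from zero along the subsequence, which completes the proof.
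\end{proof}

\end{document}
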